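# Electromagnetic Transient Stability of One Generator with Constant Impedance Loads Can Be Undecidable: an Analysis Based on a Tuned Homoclinic Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient stability analysis asks whether a power system returns to a synchronized steady state from a given post-fault state. The electromagnetic model is port-Hamiltonian with constant damping and a quadratic Hamiltonian, and this structure has been proposed as the basis of a general answer. We show that no general algorithmic answer exists, even for one generator. For any constant-field generator with rational parameters, we construct a constant torque and a passive radial network with which it simulates a universal computer. The network consists of R–L lines, shunt capacitors, and loads modeled as constant complex admittances. Its element values are fixed computable numbers, tuned exactly by finitely many equations. Each program corresponds to a computable box of initial states. If the program halts, the whole box converges to an exponentially stable synchronized steady state. Otherwise, neither the rotor speed nor the Hamiltonian converges from any point of the box. In the phasor model of the same system, every solution converges.

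## I. Introduction

The basic question of transient stability is whether a given post-fault state is attracted to a synchronized steady state. It is traditionally posed for phasor models, which replace inductors and capacitors by impedances. Fast devices have prompted a search for an equally systematic theory that keeps the electromagnetic dynamics. Four types of earlier results bear on this search.

Firstly, the direct method [2] describes the region of attraction of a phasor model through an energy function and the unstable equilibria on its boundary. It depends on the gradient-like structure of that model.

Secondly, there are sufficient conditions for electromagnetic models. They cover a generator with a simple load [3]–[5], a generator on an infinite bus [6], and local stability of networks with added feedback [7]. They are silent when their hypotheses fail.

Thirdly, Jiang, Lagoa and Li [1] proposed a complete answer for networks of constant-field generators, R–L lines, shunt capacitors and constant impedance loads. They assert that the Hamiltonian (the total stored energy) converges along every solution, and that a synchronized steady state attracts every solution whenever it exists. Our result contradicts both assertions.

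Finally, computability theory limits what any criterion can achieve. Turing machines have been embedded in low-dimensional dynamics [8], analytic maps [9], polynomial differential equations [10], a polynomial flow on a sphere [12], and replicator equations [13]. An analytic system can have a noncomputable basin of attraction [11], and Korda recently proved that Lyapunov stability of polynomial vector fields is undecidable [14]. In all of these constructions, the nonlinearity is designed for the computation.

A power system with one generator leaves no such freedom. Its only nonlinearity is the rotation of one rotor, and everything connected to it is linear and passive. Its solutions are bounded, and its phasor model is a scalar differential equation. This leads to the question: *Can electromagnetic transient stability be decided, at least when there is only one generator?*

The answer, in the model of [1], is negative. Section III shows that the successive return times near a single homoclinic loop can execute any program. Section IV creates such a loop with two passive branches and programs it with finitely many more. The contributions are as follows.

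- For every generator with rational parameters, there is one fixed, exactly tuned network with computable element values and complex load admittances for which transient stability and convergence of the Hamiltonian are undecidable (Theorem 1 and Corollary 1). The outcome is constant on each box of initial states used in the reduction.
- A universal computation is embedded near one homoclinic loop by finitely many equality conditions (Propositions 1 and 2). The remaining nonlinear terms are arbitrary, because the dynamics corrects their effect.
- Weakly coupled passive branches are shown to control these conditions independently (Proposition 4).

We borrow integer iterations from Conway [15], their trigonometric interpolation from Koiran and Moore [9], and the principle of contracting errors toward the integers from [10]. Proposition 1 is a return-time expansion of the type developed by Shilnikov and Lin [17], [18]; we prove the version needed.

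*Notation:* The imaginary unit is $j$, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$. Jacobians and their eigenvalues refer to the real system. The matrix measure of $\mathbf A$ is $\sup_{\|\mathbf v\|=1}\langle \mathbf v,\mathbf A\mathbf v\rangle$. A *box* is a product of nondegenerate closed intervals with rational endpoints.

## II. Background

### A. Computability and Integer Iterations

A real number or function is *computable* if an algorithm approximates it to any requested accuracy. Solutions of polynomial differential equations with computable data are computable, and so are isolated zeros of computable maps [20]. A set $\mathcal A\subset\mathbb N$ is *computably enumerable* if some program halts exactly on the inputs in $\mathcal A$. Some such sets are undecidable.

We need a form of Conway's construction with all multipliers slightly larger than one.

**Lemma 1.** Let $\mathcal A$ be computably enumerable and $\kappa>0$. There are an integer $M$, rationals $a_k\in(1,1+\kappa)$ and signs $\epsilon_k=\pm1$, for $0\le k<M$, with the following property. For every $N_{\min}$ there is a computable sequence of integers $N(n)\ge N_{\min}$ such that the iteration

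$$N\mapsto a_kN,\qquad k=N \bmod M, \tag{1}$$

started at $N(n)$ and stopped as soon as $\epsilon_k=-1$, produces only integers, and stops if and only if $n\in\mathcal A$. ◊

The proofs of all results are given in the Appendix.

### B. Homoclinic Loops

**Definition 1.** A real-analytic system $\dot{\mathbf x}=\mathbf f(\mathbf x)$ has an *admissible loop* if it has an equilibrium $\mathbf x_*$ such that:

1. the Jacobian at $\mathbf x_*$ has a simple eigenvalue $\mu>0$, and all other eigenvalues satisfy $\Re\lambda<-\mu$;
2. one branch of the unstable manifold is a homoclinic orbit $\Gamma(t)$;
3. the other branch converges to an exponentially stable equilibrium $\bar{\mathbf x}$. ◊

We use two standard results. The first is Melnikov's formula [17], [18], for a homoclinic orbit of a hyperbolic equilibrium with a one-dimensional unstable manifold. The adjoint equation $\dot{\mathbf q}=-\mathbf q\,D\mathbf f(\Gamma(t))$ has a nonzero bounded solution, unique up to scale. This row vector annihilates the tangent space of the stable manifold, including $\dot\Gamma$. In an analytic family, the orbit persists exactly where an analytic *splitting function* vanishes. Up to a common nonzero factor, the derivative of this function with respect to a parameter $\beta$ is

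$$\int_{-\infty}^{\infty}\mathbf q(t)\,\partial_\beta\mathbf f(\Gamma(t))\,dt. \tag{2}$$

We say that $\beta$ *unfolds* the loop if (2) is nonzero. Small changes of other parameters can then be compensated by an analytic change of $\beta$. Conditions 1 and 3 of Definition 1 are open.

The second is Fenichel's theorem [19]. Let $\dot u=\varepsilon f(u,v,\varepsilon)$, $\dot v=k(u,v,\varepsilon)$ be smooth, possibly with parameters. Suppose that $k(u,v_0(u),0)=0$, with $\partial_vk$ Hurwitz there, for $u$ in a compact ball. For small $\varepsilon>0$ there is an attracting, locally invariant manifold $O(\varepsilon)$-close to the graph of $v_0$. In the time $\varepsilon t$, the vector field on it is $C^2$ in $u$, $\varepsilon$ and the parameters, and equals $f(u,v_0(u),0)$ at $\varepsilon=0$.

## III. Computation Along a Homoclinic Loop

In this section, time is scaled so that $\mu=1$.

### A. The Return Function

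**Definition 2.** An admissible loop has *gap* $g\in(0,\frac14]$ and *memory eigenvalues* $\lambda_1,\dots,\lambda_d$ if these are distinct simple eigenvalues at $\mathbf x_*$ with

$$\Im\lambda_m>0,\qquad -1-g<\Re\lambda_m<-1, \tag{3}$$

and all stable eigenvalues other than these and their conjugates satisfy $\Re\lambda<-1-2g$.

Let $\Pi_m$ be the spectral projection of $\lambda_m$. Normalize $\mathbf q$ by $\lim_{t\to\infty}e^{2t}\mathbf q(t)(\Gamma(-t)-\mathbf x_*)=1$. The *coefficients* and the *return function* of the loop are

$$c_m=2\lim_{t\to\infty}e^{-2\lambda_mt}\,\mathbf q(-t)\,\Pi_m(\Gamma(t)-\mathbf x_*),\qquad \Phi(\tau)=\Re\sum_{m=1}^d c_me^{\lambda_m\tau}. \tag{4}$$

◊

Every admissible loop has a small rational gap with $d=0$.

**Proposition 1 (Return Law).** For an admissible loop with gap $g$, the limits in Definition 2 exist and are analytic along analytic families of such loops. There is an analytic function $h$ near $\Gamma(0)$, with $h(\Gamma(0))=0$ and $dh(\Gamma(0))\ne0$, such that the following holds. Let $\delta=h(\mathbf x)$ be nonzero and sufficiently small, and let $\|\mathbf x-\Gamma(0)\|\le|\delta|^{1/2}$.

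1. If $\delta<0$, the solution from $\mathbf x$ converges to $\bar{\mathbf x}$.
2. If $\delta=e^{-\tau}>0$, then at a time $\tau+O(1)$ the solution reaches a point $\mathbf x^+$ with

$$\|\mathbf x^+-\Gamma(0)\|=O(\delta),\qquad h(\mathbf x^+)=\Phi(\tau)+O(\delta^{1+g}). \tag{5}$$

◊

Thus a trip of duration $\tau$ is followed by one of duration about $-\log\Phi(\tau)$, as long as $\Phi(\tau)$ is positive and dominates the remainder.

### B. Simulation of a Program

Take the data of Lemma 1 with $\kappa=g/4$. We represent $N$ by the duration $\tau_N=\tau_0+\ell N$, where $\ell>0$ and $\tau_0\in\mathbb R$. The Fejér kernel

$$D(w)=\Big(\frac{\sin\pi w}{M\sin(\pi w/M)}\Big)^2=\sum_{|i|<M}\frac{M-|i|}{M^2}e^{2\pi j i w/M}$$

equals one at multiples of $M$ and zero at other integers. Its derivative vanishes at all integers. Define $\Psi$ by

$$\Psi(\ell w)=\sum_{k=0}^{M-1}\epsilon_k\,e^{-a_k\ell w}D(w-k)\Big(\cos2\pi w+\frac{a_k\ell}{2\pi}\sin2\pi w\Big). \tag{6}$$

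For an integer $N$ and $k=N\bmod M$, direct evaluation gives

$$\Psi(\ell N)=\epsilon_ke^{-\ell a_kN},\qquad \Psi'(\ell N)=0. \tag{7}$$

Expanding (6) and discarding zero terms gives $\Psi(t)=\Re\sum_m\hat c_me^{\lambda_mt}$, with $\hat c_m\ne0$ and distinct exponents of the form

$$\lambda_m=-a_k+\frac{2\pi j i}{M\ell},\qquad 1\le i\le 2M-1. \tag{8}$$

These exponents satisfy (3).

**Proposition 2 (Exact Simulation).** Suppose that an admissible loop with gap $g$ has the return function

$$\Phi(\tau)=e^{-\tau_0}\Psi(\tau-\tau_0). \tag{9}$$

Define the open sets

$$U_N=\Big\{\mathbf x:\ \|\mathbf x-\Gamma(0)\|<\tfrac12e^{-\tau_N/2},\ \ \big|e^{\tau_N}h(\mathbf x)-1\big|<e^{-g\tau_N/2}\Big\}.$$

If $N_{\min}$ is large enough, every $U_{N(n)}$ is nonempty. If $n\in\mathcal A$, every solution from $U_{N(n)}$ converges to $\bar{\mathbf x}$. If $n\notin\mathcal A$, the positive limit set of every such solution contains $\Gamma$. ◊

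**Remark 1.** The first identity in (7) executes one step of (1). The second makes the new timing error quadratic in the old one. This is why finitely many conditions control infinitely many trips. ◊

## IV. Stability of the Electromagnetic One-Machine Model

### A. Physical Model in Rotor Coordinates

We use the balanced model of [1, Sec. IV], with one generator at bus $0$. Multiplying all complex $\alpha\beta$ quantities by $e^{-j\theta}$ eliminates the rotor angle $\theta$ exactly:

$$\begin{aligned}
J\dot\omega&=T-F\omega+\psi\,\Im I,\\
L\dot I&=-(R+j\omega L)I-j\psi\omega+V_0,\\
C_a\dot V_a&=-(Y_a+j\omega C_a)V_a+i_a,\\
L_e\dot I_e&=-(R_e+j\omega L_e)I_e+V_{e^-}-V_{e^+}.
\end{aligned} \tag{10}$$

Line $e$ runs from bus $e^-$ to bus $e^+$. The net current entering bus $a$ is $i_a$, and the stator current $I$ leaves bus $0$. Each load admittance $Y_a$ is a complex constant with $\Re Y_a>0$. All other parameters are positive. The Hamiltonian

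$$H=\tfrac12\Big(J\omega^2+L|I|^2+\sum_aC_a|V_a|^2+\sum_eL_e|I_e|^2\Big)$$

satisfies

$$\dot H=T\omega-F\omega^2-R|I|^2-\sum_a\Re Y_a\,|V_a|^2-\sum_eR_e|I_e|^2, \tag{11}$$

so all solutions are bounded. The synchronized steady states are the equilibria of (10).

Replacing the electrical elements by their impedances at the instantaneous speed gives the phasor model

$$J\dot\omega=T-F\omega-\psi^2\omega\,\Re Y(j\omega),$$

where $Y(s)$ is the admittance seen by the EMF. This equation is scalar with bounded solutions, so each of its solutions converges.

### B. Resonator Branches

Fix a system of units. A *ladder* with parameter $b\in\mathbb R$ is a chain of three lines with $R_e=L_e=1$, whose two intermediate buses have $C_a=1$ and $Y_a=1+jb$. With both ends grounded, its state matrix is minus the identity plus a skew-Hermitian matrix.

With end voltages $V$ and $v$, the ladder draws the current $Y_{\rm d}V-Y_{\rm t}v$ at the first end and delivers $Y_{\rm t}V-Y_{\rm d}v$ at the second. Here $Y_{\rm d}(s)$ is its driving-point admittance, and

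$$Y_{\rm t}(s)=\frac{1}{z^3\,(z+z^{-1}+jb)\,(z+3z^{-1}+jb)},\qquad z=1+s. \tag{12}$$

If $\Re s>-1$, the last two factors have positive real parts. Hence $\arg Y_{\rm t}(s)$ has a negative derivative in $b$ and sweeps an open interval of length $2\pi$. In particular, $Y_{\rm t}(s)^2$ takes every argument.

A *branch* $(\eta,b,C,Y)$ is a ladder from bus $0$ to an end bus with capacitance $C$ and load $Y$, with all its admittances multiplied by $\eta>0$. We use its voltages, and its currents divided by $\eta$, as state variables. Then $\eta$ appears only as a factor in the current drawn from bus $0$, and the equations extend analytically through $\eta=0$.

Two narrowly tuned branches will reduce (10) to

$$\begin{aligned}
\dot\xi_1&=-(\gamma+ju)\xi_1+2+j\beta,\\
\dot\xi_2&=-(\Lambda+ju)\xi_2+r,\qquad u=3+\Im(\xi_1+\xi_2).
\end{aligned} \tag{13}$$

**Lemma 2.** There are positive rationals $\Lambda,r,\gamma$ and a real $\beta$ for which (13) has an admissible loop unfolded by $\beta$. Both $u$ and $|\xi_1|^2/|2+j\beta|+|\xi_2|^2/r$ are nonconstant along the loop. ◊

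**Proposition 3 (Creating the Loop).** For any generator and any $\Omega>0$, there are a torque, a terminal bus and two branches for which (10) has an admissible loop with $\mu<\frac14$. The loop is unfolded by a parameter $\beta$, on which the torque and the first branch depend analytically. Both $\omega$ and $H$ are nonconstant along it. The speed at $\bar{\mathbf x}$ can be made arbitrarily close to $\Omega$. ◊

**Proposition 4 (Programming the Loop).** Take a system from Proposition 3, and a gap $g$ for which it has no memory eigenvalues. There is a set $\mathcal Z$, locally finite in the strip $-1-2g<\Re\lambda<1$, with the following property.

Let $\lambda_1,\dots,\lambda_d\notin\mathcal Z$ be distinct and satisfy (3), and let $\phi_1,\dots,\phi_d\in\mathbb R$. For all sufficiently small $t_1,\dots,t_d>0$, one can attach $d$ more branches and adjust $\beta$ to obtain an admissible loop with gap $g$, memory eigenvalues $\lambda_m$ (in units of $\mu$), and coefficients $c_m=t_me^{j\phi_m}$.

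The tuned parameters are an isolated solution of these conditions. The new factors $\eta_m$ and the change in $\beta$ tend to zero with the $t_m$. ◊

### C. Undecidability of the One-Machine System

**Theorem 1.** Let $J,F,R,L,\psi$ and $\Omega$ be positive rationals, and let $\mathcal A\subset\mathbb N$ be computably enumerable. There are a torque $T>0$ and a radial network of the form (10), with computable element values and complex load admittances, and a computable sequence of boxes $B_n$ of initial states, such that:

1. the system has an exponentially stable synchronized steady state $\bar{\mathbf x}$, whose speed is as close to $\Omega$ as desired;
2. if $n\in\mathcal A$, every solution from $B_n$ converges to $\bar{\mathbf x}$;
3. if $n\notin\mathcal A$, neither $\omega$ nor $H$ converges along any solution from $B_n$. ◊

**Corollary 1.** Fix the system of Theorem 1 for an undecidable $\mathcal A$.

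1. No algorithm decides, from a rational initial state, whether the solution converges to a synchronized steady state. No algorithm decides whether its Hamiltonian converges.
2. For small $\varrho>0$, no computable function of $n$ bounds, for all $n\in\mathcal A$, the time that the solution from the center of $B_n$ needs to come within $\varrho$ of $\bar{\mathbf x}$.

Moreover, for any prescribed number of identical generators, there is a fixed system for which statement 1 holds. ◊

## V. Discussion

The systems above belong to the class studied in [1] and have a synchronized steady state. They therefore contradict Proposition 6 of [1], and its Proposition 4 as applied to this model. One faulty step there treats the set $\{\dot H=0\}$ as invariant. Corollary 1 shows more than the failure of one criterion: no algorithmically checkable condition on the initial state is necessary and sufficient for transient stability throughout this class.

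The obstruction is not the difficulty of testing real numbers for equality. The system is fixed, the inputs are rational, and the answer is the same throughout each $B_n$. It is also purely electromagnetic, since the phasor model has no nonconvergent solution.

The result has four limits.

- The network is tuned exactly. We make no claim about generic networks or about rational network parameters.
- The proof uses loads of constant susceptance, as allowed in [1]. With purely resistive loads, each resonance has a mirror image at negative frequency, which our construction does not control.
- The nonconvergent solutions have small speed excursions that become increasingly rare.
- The undecidable question concerns a given initial state. We do not address whether global stability is decidable from the parameters of a one-machine system.

## VI. Conclusion

One constant-field generator and an exactly tuned passive network with constant impedance loads can simulate a universal computer. For such a system, both transient stability and convergence of the Hamiltonian are undecidable, although an exponentially stable synchronized steady state exists. A complete stability theory for the electromagnetic model must therefore restrict the network beyond passivity, or exclude exceptional parameter values.

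## Appendix

### A. Proof of Lemma 1

By [16, Ch. 14], some two-counter machine, started with counters $(2^n,0)$, reaches its halting state exactly when $n\in\mathcal A$. Each transition $e:q\to q'$ is selected by the state $q$ and by which counters vanish. It changes the counters by $\Delta_1,\Delta_2\in\{-1,0,1\}$ and keeps them nonnegative. Put $f_e=7\cdot2^{\Delta_1}3^{\Delta_2}\in[\frac76,42]$, and choose $K\ge2$ with $42^{1/K}<1+\kappa$.

Assign distinct primes larger than $7$: one prime $P_q$ to each state, and $P_{e,1},\dots,P_{e,K-1}$ to each transition. Set $P_{e,K}=P_{q'}$. Ratios of consecutive primes tend to one. For large $Z$, we can therefore make $P_q/Z$ and $P_{e,i}/Z$ arbitrarily close to $1$ and $f_e^{i/K-1}$, respectively.

Encode a state $q$ and counters $n_1,n_2$ by $N=P_q2^{n_1}3^{n_2}7^{n_3}$, with any $n_3\ge0$. Execute $e$ by the successive multipliers

$$f_eP_{e,1}/P_q,\quad P_{e,2}/P_{e,1},\quad\dots,\quad P_{e,K}/P_{e,K-1}.$$

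Each is close to $f_e^{1/K}$, and hence lies in $(1,1+\kappa)$. Each result is an integer divisible by exactly one assigned prime.

Let $M$ be $6$ times the product of the assigned primes. Then $N\bmod M$ determines the next multiplier. Set $\epsilon_k=-1$ exactly when the halting prime divides $k$, and choose the unused multipliers arbitrarily. Take $N(n)=P_{q_0}2^{2^n}7^{n_3}$, where $q_0$ is the initial state and $7^{n_3}\ge N_{\min}$. □

### B. Proof of Proposition 1

**1.** Straighten the local stable and unstable manifolds by analytic coordinates $(\alpha,\sigma)$, with $\alpha\in\mathbb R$:

$$\dot\alpha=(1+\vartheta(\alpha,\sigma))\alpha,\qquad \dot\sigma=(\mathbf A_s+\Theta(\alpha,\sigma))\sigma .$$

Here $\vartheta$ and $\Theta$ vanish at the origin. Choose an inner product in which $\mathbf A_s$ has matrix measure less than $-1$. On a small set $\mathcal B=\{|\alpha|,\|\sigma\|\le\varrho_0\}$ we have $|\vartheta|\le\frac12$, and both $\mathbf A_s+\Theta$ and $\partial_\sigma\dot\sigma$ have measure at most $-1$.

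For $t\ge t_0$, with $t_0$ large, write $\Gamma(t)=(0,\sigma_\Gamma(t))$ and $\Gamma(-t)=(\alpha_\Gamma(-t),0)$. Scale $\alpha$ so that $\alpha_\Gamma(-t)=e^{-t}(1+O(e^{-t}))$. The normalized adjoint solution is then

$$\mathbf q(t)=\exp\Big(-t+\int_t^\infty\vartheta(0,\sigma_\Gamma)\Big)d\alpha,\qquad t\ge t_0 .$$

For $t\le-t_0$, it annihilates the $\alpha$ direction and solves $\dot{\mathbf q}=-\mathbf q(\mathbf A_s+\Theta(\alpha_\Gamma,0))$.

Thus $\sigma_\Gamma(t)$ and $\mathbf q(-t)$ are $O(e^{-t})$, and they solve linear equations with matrix $\mathbf A_s$ up to forcing of size $O(e^{-2t})$. Variation of constants gives

$$\begin{aligned}
\sigma_\Gamma(t)&=2\Re\sum_me^{\lambda_mt}\mathbf v_m+O(e^{-(1+2g)t}),\\
\mathbf q(-t)&=2\Re\sum_me^{\lambda_mt}\mathbf l_m+O(e^{-(1+2g)t}),
\end{aligned}$$

where $\mathbf v_m$ and $\mathbf l_m$ lie in the right and left eigenspaces of $\lambda_m$. The nonlinear part of the coordinate change contributes only $O(e^{-2t})$. Hence $c_m=2\mathbf l_m\mathbf v_m$, and biorthogonality yields

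$$\mathbf q(-t)\sigma_\Gamma(t)=\Phi(2t)+O(e^{-(2+2g)t}). \tag{14}$$

The forcing exponent $2$ exceeds $|\Re\lambda_m|$ by a fixed margin. The limits therefore converge exponentially, uniformly on a small complex neighborhood of the parameters of an analytic family. This proves their analyticity.

**2.** Let $h(\mathbf x)$ be $\exp(-t_0+\int_{t_0}^\infty\vartheta(0,\sigma_\Gamma))$ times the $\alpha$ coordinate, at time $t_0$, of the solution from $\mathbf x$. Then $dh(\Gamma(0))=\mathbf q(0)$. Put $\tau=-\log|\delta|$. From time $t_0$ until the solution leaves $\mathcal B$, we have $\|\sigma\|=O(e^{-t})$ and

$$\alpha(t)=\delta e^t\exp\Big(\int_{t_0}^t\vartheta(\alpha,\sigma)-\int_{t_0}^\infty\vartheta(0,\sigma_\Gamma)\Big). \tag{15}$$

Since $|\alpha|$ grows at rate at least $\frac12$, the integral of $|\alpha|+\|\sigma\|$ is at most $3\varrho_0$. The exponent in (15) is therefore bounded independently of $t_0$. For $t_0$ large, the solution stays in $\mathcal B$ until time $\tau-t_0$.

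If $\delta<0$, it leaves through $\alpha=-\varrho_0$ with $\|\sigma\|=O(|\delta|)$. The point $(-\varrho_0,0)$ lies in the open basin of $\bar{\mathbf x}$. This proves statement 1.

**3.** Let $\delta>0$. On $[t_0,\tau/2]$,

$$\tfrac{d}{dt}\|\sigma-\sigma_\Gamma\|\le-\|\sigma-\sigma_\Gamma\|+O(|\alpha|\,\|\sigma\|),$$

so $\|\sigma-\sigma_\Gamma\|=O(\delta^{1/2}e^{-t})$. Together with (15), this gives

$$\sigma(\tau/2)=\sigma_\Gamma(\tau/2)+O(\delta),\qquad \alpha(\tau/2)=\delta^{1/2}(1+O(\delta^{1/2})). \tag{16}$$

**4.** On $[\tau/2,\tau-t_0]$, put $\tilde\alpha(t)=\alpha_\Gamma(t-\tau)$. The ratio $\alpha/\tilde\alpha$ is bounded above and below, and its logarithm has derivative $O(|\alpha-\tilde\alpha|+\|\sigma\|)$. On this interval $\int\tilde\alpha=O(1)$ and $\int\|\sigma\|=O(\delta^{1/2})$. Grönwall's lemma and (16) give $\alpha/\tilde\alpha=1+O(\delta^{1/2})$. Consequently,

$$\begin{aligned}
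\tfrac{d}{dt}\big[\mathbf q(t-\tau)\sigma(t)\big]&=\mathbf q(t-\tau)\big[\Theta(\alpha,\sigma)-\Theta(\tilde\alpha,0)\big]\sigma\\
&=O\big(\delta\,(\delta^{1/2}\tilde\alpha+\|\sigma\|)\big).
\end{aligned}$$

The integral of this expression is $O(\delta^{3/2})$. By (14) and (16),

$$\mathbf q(-t_0)\sigma(\tau-t_0)=\Phi(\tau)+O(\delta^{1+g}).$$

Now follow the flow from a neighborhood of $\Gamma(-t_0)$ to a transversal section through $\Gamma(0)$. This defines $\mathbf x^+$. The transition map is smooth and sends $\{\sigma=0\}$ to $\Gamma(0)$, so $\|\mathbf x^+-\Gamma(0)\|=O(\delta)$. Its composition with $h$ vanishes on $\{\sigma=0\}$ and has differential $\mathbf q(-t_0)$ at $\Gamma(-t_0)$. Hence $h(\mathbf x^+)=\mathbf q(-t_0)\sigma(\tau-t_0)+O(\delta^{3/2})$, which proves (5). □

### C. Proof of Proposition 2

Since $dh(\Gamma(0))\neq0$, the set $U_N$ is nonempty for large $N$. Let $\mathbf x\in U_N$, $k=N\bmod M$ and $N^+=a_kN$. Proposition 1 applies with $\tau=\tau_N+O(e^{-g\tau_N/2})$.

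By (7) and (9), $\Phi(\tau_N)=\epsilon_ke^{-\tau_{N^+}}$ and $\Phi'(\tau_N)=0$. Also $\Phi''(\tau)=O(e^{-\tau})$. Taylor's formula and (5) give

$$h(\mathbf x^+)=\epsilon_ke^{-\tau_{N^+}}+O(e^{-(1+g)\tau_N}).$$

For large $N$ we have $\tau_{N^+}\le(1+g/4)\tau_N$. Since $(1+g/4)/2<3/4$, it follows for all $N\ge N_{\min}$ that

$$\begin{aligned}
\big|e^{\tau_{N^+}}h(\mathbf x^+)-\epsilon_k\big|&=O(e^{-3g\tau_N/4})<e^{-g\tau_{N^+}/2},\\
\|\mathbf x^+-\Gamma(0)\|&=O(e^{-\tau_N})<\tfrac12e^{-\tau_{N^+}/2}.
\end{aligned}$$

If $\epsilon_k=1$, then $\mathbf x^+\in U_{N^+}$, and the argument repeats because $N^+>N$. If $\epsilon_k=-1$, statement 1 of Proposition 1 applies to $\mathbf x^+$.

If (1) never stops, then $N\to\infty$, and the solution approaches $\Gamma(0)$ along a sequence of times tending to infinity. Its positive limit set is invariant and therefore contains $\Gamma$. □

### D. Proof of Lemma 2

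**1.** Put $x=\Re\xi_1$, $y=3+\Im\xi_1$ and $w=\Im\xi_2$. Then $u=y+w$ and

$$\dot x=-\gamma x+u(y-3)+2,\qquad \dot y=-\gamma(y-3)-ux+\beta .$$

For $\beta=\gamma=r=0$, the plane $\xi_2=0$ carries the system $\dot x=(y-1)(y-2)$, $\dot y=-xy$. For $y>0$ it conserves

$$E=\tfrac12x^2+\tfrac12y^2-3y+2\log y .$$

The saddle $(x,y)=(0,1)$ has eigenvalues $\pm1$ and $-\Lambda\pm j$. One unstable branch is a homoclinic loop around $(0,2)$, on which $y>1$. On the other branch, $y\to0$ and $x\to\infty$.

**2.** Keep $\gamma=0$. Then $\dot E=[\beta(y-1)(y-2)-2xw]/y$. The planar part of the bounded adjoint solution is $dE$. By (2), the splitting function is, to first order in $(\beta,r)$,

$$\int\frac{\beta\dot x-2rx\,\Im\zeta}{y}\,dt .$$

The integral is taken along the unperturbed loop, and $\zeta$ is the bounded solution of $\dot\zeta=-(\Lambda+jy)\zeta+1$. Repeated integration by parts gives, uniformly in $t$,

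$$\Im\zeta=-y\Lambda^{-2}+\dot y\Lambda^{-3}+O(\Lambda^{-4}).$$

Put $A=\int x^2/y\,dt$ and $B=\int x^2\,dt$, so that $0<A<B$. From $\dot y=-xy$ we obtain $\int x\,dt=0$ and $\int\dot x/y\,dt=-A$. The first-order splitting is thus $-A\beta+2r\Lambda^{-3}(B+O(\Lambda^{-1}))$. Hence $\beta$ unfolds the loop, which persists along a curve

$$\beta=2r\Lambda^{-3}\big(B/A+O(\Lambda^{-1})\big)+O(r^2). \tag{17}$$

**3.** At the perturbed saddle, $u(y-3)=-2$, $x=\beta/u$ and $\xi_2=r/(\Lambda+ju)$. Eliminating variables in the linearization shows that the real eigenvalues near $\pm1$ satisfy

$$(1+r\,G(\lambda))(\lambda^2+u^2)=2-\frac{\beta\lambda}{u},\qquad G(\lambda)=\Re\frac1{(\Lambda+ju)(\lambda+\Lambda+ju)}.$$

To first order, their sum is

$$-\beta-r\big(G(1)-G(-1)\big)=-\beta+2r\Lambda^{-3}(1+O(\Lambda^{-1})).$$

Because $B/A>1$, the sum is negative on the curve (17) if we first fix $\Lambda>2$ large and then take $r>0$ small. This gives conditions 1 and 2 of Definition 1. They persist for small $\gamma>0$ after adjusting $\beta$.

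On the unperturbed loop, $u=y$ and $|\xi_1|^2=2E+9-4\log y$ are nonconstant. On the perturbed unstable manifold, $|\xi_2|\le r/\Lambda$. The two nonconstancy claims follow for small $r$ and $\gamma$.

**4.** It remains to check condition 3. Take the parameters so small that $r+|\beta|+4\gamma<\frac1{64}$ and that the second branch enters

$$\mathcal R=\{x\ge1,\ |y|\le\tfrac1{64},\ |\xi_2|\le r\}.$$

The vector field points inward on the boundary of $\mathcal R$. Inside, $|u|\le\frac1{32}$ and $\dot x\ge\frac32-\gamma x$, so eventually $x\ge1/\gamma$.

Let $(X,S,Z)$ be a variation of $(x,y,\xi_2)$, and put $U=S+\Im Z$. Then

$$\begin{aligned}
\dot X&=-\gamma X+uS+(y-3)U,\\
\dot S&=-\gamma S-uX-xU,\\
\dot Z&=-(\Lambda+ju)Z-j\xi_2U .
\end{aligned}$$

Let $\mathcal N=\max\{\gamma|X|/8,\ |S|,\ 2|Z|\}$, so that $|U|\le\frac32\mathcal N$. Suppose that $x\ge1/\gamma$. When the first, second or third entry attains the maximum, its derivative is at most $-\frac38\gamma\mathcal N$, $-\mathcal N/(4\gamma)$ or $-(\Lambda-3r)\mathcal N$, respectively. So all variations decay exponentially.

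Applied to the velocity of the second branch, this shows that the branch converges to an equilibrium. Applied at that equilibrium, it shows exponential stability. □

### E. Proof of Proposition 3

**1.** Consider the generator and bus $0$ alone, with $C_0=Y_0=c$. At speed $\Omega$, the electrical steady state has $V_*=j\psi\Omega+O(c)$ and $I_*=O(c)$. Choose the torque that balances it, and let $\mathbf A_0$ be the Jacobian.

As in [4], use the shifted Hamiltonian $\frac12(J\tilde\omega^2+L|\tilde I|^2+c|\tilde V|^2)$, where tildes denote deviations. Its derivative is

$$-F\tilde\omega^2-R|\tilde I|^2-c|\tilde V|^2+O(c)\,|\tilde\omega|\,(|\tilde I|+|\tilde V|),$$

which is negative definite for small $c$. Fix such a rational $c$, with $V_*\ne0$. Then $\mathbf A_0$ is Hurwitz.

In the linearization, a constant current $i$ injected at bus $0$ shifts the equilibrium speed by $\Im(Ki)$ for some $K\in\mathbb C$. At unchanged speed, the injection would change $I$ by a nonzero complex multiple of $i$, and this violates the torque balance for some $i$. Hence $K\ne0$.

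**2.** With the data of Lemma 2, put $(p_1,r_1)=(-\gamma,2+j\beta)$ and $(p_2,r_2)=(-\Lambda,r)$. Write $y_k$ for $Y_{\rm t}(j\Omega)$ at $b=b_k$. By (12), we can choose $b_k$ and $\tilde\eta_k>0$, analytically in $\beta$, so that

$$K\tilde\eta_k\,y_k^2\,V_*=r_k,\qquad k=1,2. \tag{18}$$

For small $\nu>0$, attach the two branches

$$\eta=\nu\tilde\eta_k,\quad b=b_k,\quad C=\nu^{-3},\quad Y=-C\big(j\Omega+\nu^2(p_k-3j)\big).$$

They satisfy $\Re Y>0$.

Let $T$ be the torque for which the system with both end buses grounded has an equilibrium of speed $\Omega$. It is positive by the energy balance. This torque and this equilibrium are analytic in $\beta$ and $\nu$, including at $\nu=0$.

In the actual system, write the deviation of $(\omega,I,V_0)$ from that equilibrium as $\nu^2\mathbf m$, the deviations of the ladder states as $\nu\mathbf z_k$, and the end-bus voltages as $\nu w_k$. With $u=3+(\omega-\Omega)/\nu^2$, substitution in (10) gives

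$$\begin{aligned}
\dot{\mathbf m}&=\mathbf A_0\mathbf m-\mathbf B_0\textstyle\sum_k\tilde\eta_k\,i(\mathbf z_k)+O(\nu),\\
\dot{\mathbf z}_k&=(\mathbf A_k-j\Omega)\mathbf z_k+\mathbf e\,w_k+O(\nu),\\
\dot w_k&=\nu^2\big[(p_k-ju)w_k+y_kV_*+O(\nu)\big].
\end{aligned}$$

Here $\mathbf B_0$ injects current at bus $0$, $i(\mathbf z_k)$ is the current in the first line of the ladder, $\mathbf A_k$ is the ladder matrix, and $\mathbf e$ applies the end voltage. All remainders are analytic.

**3.** At $\nu=0$, the fast subsystem $(\mathbf m,\mathbf z_1,\mathbf z_2)$ is block triangular and Hurwitz. At its equilibrium, $i(\mathbf z_k)=-y_kw_k$. With $\xi_k=K\tilde\eta_ky_kw_k$, this gives $u=3+\Im(\xi_1+\xi_2)$. By (18), the reduced system in the time $\nu^2t$ is exactly (13).

Apply Fenichel's theorem on a ball containing both unstable branches. For small rational $\nu$, the slow manifold carries an admissible loop after an adjustment of $\beta$, and $\beta$ still unfolds it. The slow eigenvalues are $O(\nu^2)$, while the others stay in a fixed open left half-plane bounded away from the imaginary axis. The loop is therefore admissible in the full space, with $\mu<\frac14$. The full stable manifold is transversal to the slow manifold, so $\beta$ also unfolds the loop in the full space.

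Along both branches, $\omega=\Omega+\nu^2(u-3)$. End bus $k$ stores the energy $\frac12\tilde\eta_k|w_k|^2$, so (18) gives

$$H=\text{const}+\frac{|V_*|}{2|K|}\sum_{k=1}^2\frac{|\xi_k|^2}{|r_k|}+O(\nu).$$

The remaining claims follow from Lemma 2. □

### F. Proof of Proposition 4

We use physical time, and denote the speed at the saddle by $\omega_*$.

**1.** Along the given loop, put $\varphi(t)=\int_0^t(\omega-\omega_*)$ and $W=e^{j\varphi}V_0$. Write the $V_0$ component of $\mathbf q$ as $\delta V_0\mapsto\Re(C_0k(t)\,\delta V_0)$. Define

$$\mathcal E(\lambda)=\int_{-\infty}^\infty e^{-\lambda t}\dot W\,dt,\qquad \mathcal S(\lambda)=\int_{-\infty}^\infty e^{\lambda t-j\varphi}k\,dt .$$

By step 1 of Appendix B with $d=0$, both are analytic for $-(1+2g)\mu<\Re\lambda<\mu$. We show that neither vanishes identically.

If $\mathcal E\equiv0$, Fourier uniqueness makes $W$ constant. In stationary coordinates, the terminal voltage is then a multiple of $e^{j\omega_*t}$. So are the bounded states of the stable branches, then the stator current by the current law, and then the EMF by the stator equation. This makes $|\omega|$ constant, a contradiction.

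If $\mathcal S\equiv0$, then $k\equiv0$. The branch components of $\mathbf q$ then solve homogeneous equations whose nonzero solutions grow exponentially, so they vanish. The adjoint equation for $V_0$ forces the $I$ component to vanish, and the one for $I$ forces the $\omega$ component to vanish. Thus $\mathbf q=0$, again a contradiction.

Let $\mathcal Z$ be the zero set of $\lambda\mapsto\mathcal E(\mu\lambda)\mathcal S(\mu\lambda)$.

**2.** For $p$ near $\mu\lambda_m+j\omega_*$, take a branch with $Y=-Cp-Y_{\rm d}(p)$. Its admittance divided by $\eta$ is $Y_{\rm d}-Y_{\rm t}^2/(Cs+Y+Y_{\rm d})$. For large $C$, this has a simple pole at $p$ with residue

$$\rho=-\frac{Y_{\rm t}(p)^2}{C+Y_{\rm d}'(p)}.$$

As $C\to\infty$, the other eigenvalues of the branch tend to those of the grounded ladder. By (12), we can therefore fix a large rational $C$ and a compact interval of $b$ on which:

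- $\Re Y>0$;
- the other eigenvalues have real part less than $-\frac12$, and hence less than $-(1+2g)\mu$;
- $\partial_b\arg\rho\ne0$, and $\arg\rho$ takes every value modulo $2\pi$ at an interior point.

In rotor coordinates, the mode at $p$ obeys $\dot z=(p-j\omega)z+V_0$ and draws the current $\eta\rho z$.

Attach $d$ such branches, with parameters $(p_m,b_m,\eta_m)$. When all $\eta_m$ vanish, the new states are stable and do not feed back, so both unstable branches lift to the enlarged system. For small $\eta_m$, choose $\beta$ analytically to preserve the loop. The memory eigenvalues and the coefficients $c_m$ are then analytic in the remaining parameters.

**3.** We compute $\partial c_m/\partial\eta_m$ when all the new $\eta$'s vanish, omitting the index $m$. The memory eigenvalue is then $\lambda=p-j\omega_*$, and its eigenspace is the $z$ plane.

The function $Z=e^{j\varphi}(z+V_0/\lambda)$ satisfies $\dot Z=\lambda Z+\dot W/\lambda$. The old variables approach the saddle faster than $e^{\lambda t}$. Hence

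$$\lim_{t\to\infty}e^{-\lambda t}(z(t)-z_*)=e^{-j\varphi(\infty)}\,\mathcal E(\lambda)/\lambda .$$

Write the $z$ component of $\mathbf q$ as $\delta z\mapsto\Re(\chi\,\delta z)$. It satisfies $\dot\chi=-(p-j\omega)\chi+\eta\rho k$.

If this branch has $\eta=0$, then $\chi\equiv0$ and $c=0$, whatever the other branches are. Thus $c=\eta\tilde c$ with $\tilde c$ analytic. Differentiating the bounded solution $\chi$ with respect to $\eta$ gives

$$\partial_\eta\chi(t)=-\rho\,e^{-\lambda t+j\varphi(t)}\int_t^\infty e^{\lambda t'-j\varphi(t')}k(t')\,dt'.$$

By uniform convergence, we may differentiate under the limit in (4). Only the term containing $\partial_\eta\chi$ survives, since the unperturbed $\mathbf q(-t)$ decays faster than $e^{\lambda t}$. When all the new $\eta$'s vanish, we therefore have

$$\tilde c=-\rho\,e^{j(\varphi(-\infty)-\varphi(\infty))}\,\mathcal E(\lambda)\,\mathcal S(\lambda)/\lambda\ \ne0. \tag{19}$$

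**4.** Let $\hat\lambda_m$ be the actual memory eigenvalue divided by the actual unstable eigenvalue. Consider the equations

$$\eta_m|\tilde c_m|=t_m,\qquad \hat\lambda_m=\lambda_m,\qquad \arg\tilde c_m=\phi_m .$$

When all $t_m=0$, they are solved by $\eta_m=0$, $p_m=\mu\lambda_m+j\omega_*$, and values $b_m$ supplied by step 2 and (19).

At this solution, the Jacobian with respect to $(\eta,p,b)$ is block triangular. Its diagonal blocks are themselves diagonal, with nonzero entries $|\tilde c_m|$, $1/\mu$ and $\partial_{b_m}\arg\rho_m$. The implicit function theorem gives a locally unique solution for small $t_m>0$. It has $\eta_m=t_m/|\tilde c_m|>0$, so every branch is physical. The strict spectral inequalities and condition 3 of Definition 1 persist. □

### G. Proof of Theorem 1

**1.** Take the system of Proposition 3 and a rational gap $g$ with no memory eigenvalues. Apply Lemma 1 with $\kappa=g/4$.

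For $\ell\in[1,2]$, the exponents (8) range over a compact subset of the strip in Proposition 4, and each depends injectively on $\ell$. We can therefore choose a rational $\ell$ for which they all avoid $\mathcal Z$.

For $\tau_0\in M\ell\,\mathbb Z$, identity (9) requires

$$c_m=\hat c_m\,e^{(|\Re\lambda_m|-1)\tau_0}.$$

These numbers have fixed arguments and tend to zero as $\tau_0\to-\infty$. Proposition 4 realizes them for sufficiently negative $\tau_0$. By continuity, $\omega$ and $H$ remain nonconstant along the loop, and the speed at $\bar{\mathbf x}$ remains close to $\Omega$. The network is a star of branches, and hence radial.

Proposition 2 now gives all three claims, with $U_{N(n)}$ in place of $B_n$.

**2.** It remains to check computability. The finitely many free constants were chosen rational. The torque and the first two branches are computable functions of $\beta$.

On a small box of parameters, the saddle, its simple eigenvalues and their projections are computable. So are its local stable and unstable manifolds, which are limits of contraction iterations [21]. Finite-time integration then computes the splitting function. Its locally unique zero $\beta$ is a computable function of the other parameters.

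Along the resulting family, $\Gamma$ and $\mathbf q$ are computable. The limits in Definition 2 converge at a uniform exponential rate, so $c_m$ and $h$ are computable as well. The finitely many rational bounds needed here can be built into the algorithms.

The tuned parameters are an isolated zero of a computable map, so they are computable. Hence so are $T$ and all element values.

Finally, $U_{N(n)}$ is nonempty and is defined by strict inequalities between functions computable uniformly in $n$. A search over boxes and accuracies finds a box $B_n\subset U_{N(n)}$. □

### H. Proof of Corollary 1

An algorithm as in statement 1, applied to the center of $B_n$, would decide whether $n\in\mathcal A$.

For statement 2, let the ball of radius $2\varrho$ about $\bar{\mathbf x}$ lie in its basin. Given a computable time bound, compute the least distance from the solution to $\bar{\m x}$ up to that time, with error below $\varrho/4$. This distance is at most $\varrho$ if $n\in\mathcal A$, and at least $2\varrho$ otherwise. Again $\mathcal A$ would be decidable.

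Lastly, $n_g$ identical generators at bus $0$, started in identical states, move as one generator with parameters $(n_gJ,\,n_gF,\,R/n_g,\,L/n_g,\,\psi)$ and the same total Hamiltonian. Apply Theorem 1 to that generator and divide the torque equally. □
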